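\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\enc}{\mathsf{enc}}
\newcommand{\HC}{\mathsf{HC}}
\newcommand{\COL}{\mathsf{COL}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{\bfseries Lower Bounds Beyond Counting\\ for CNF Encodings of Unbounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CNF encoding with $m$ clauses of unbounded width can store about $m^2$ bits. Counting encodings therefore cannot show that a problem specified by an $n$-vertex graph needs more than $O(n)$ clauses. We give a method, based on Schuler's width reduction, that passes this limit with no restriction on width or auxiliary variables. It yields a direct-sum theorem valid for every non-constant Boolean function. In particular, for almost every function of $k$ variables, encoding $b\le 2^k$ copies takes $\tT(\sqrt{b2^k})$ clauses. Thus the advice term in the nonuniform Cook--Levin theorem of Krapivin, Przybocki and Subercaseaux is optimal up to polylogarithmic factors. With solutions written in binary, we determine up to such factors the encoding size of Hamiltonian cycles and of scheduling with machine eligibility in the worst case, and of colorings of almost all graphs with $3n/\lg n$ to $n$ colors. With one variable per vertex, the constraint that a vertex set spans at most $r$ edges can require $\Omega(nr^{1/4}/\lg n)$ clauses, for $\lg^5n\le r\le n^2/64$. The hard instances are obtained probabilistically. For independent sets ($r=0$) we obtain a superlinear bound, $\Omega(n^2/\lg^2n)$, only for encodings that preserve unit propagation.
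\end{abstract}

\section{Introduction}

Auxiliary variables often let a constraint be written with far fewer clauses than its definition suggests, and we have few tools for telling when such improvements must stop. For specific constraints, such as parity \citep{emdin} and at-most-one \citep{kpscard}, the known lower bounds are linear. Superlinear bounds have come from comparing the number of small encodings with the number of constraints.

This comparison works well for narrow clauses. \citet{sub} encoded the independent sets of any $n$-vertex graph with $O(n^2/\lg n)$ clauses, proved by counting that this is optimal for bounded width, and asked about lower bounds for general encodings. \citet{kps} then showed that wide clauses really are stronger. Their main result is a Cook--Levin theorem for machines with advice: a nondeterministic computation that takes time $t$ and reads $b$ out of $a$ advice bits can be encoded with
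\begin{equation}\label{eq:cl}
\tO\bigl(t+\sqrt{ab}\bigr)
\end{equation}
clauses. Among its consequences is an encoding of independent sets with $n^2/2^{\Omega(\sqrt{\lg n})}$ clauses. Counting, in turn, becomes much weaker. There are $2^{\Theta(m^2)}$ formulas with $m$ clauses and $m$ variables, so for constraints specified by $D$ bits, counting stops at $O(\sqrt D)$ clauses. This matches the second term of \eqref{eq:cl} for $b=1$, but says nothing about the factor $\sqrt b$.

Hamiltonian cycles illustrate the gap. Fix a graph on $n$ vertices, and let the input variables spell out a sequence of $n$ vertices in binary. To check that the sequence is a Hamiltonian cycle, it suffices to read $n$ entries of the adjacency matrix, so \eqref{eq:cl} gives $\tO(n^{3/2})$ clauses. A graph is specified by fewer than $n^2$ bits, so counting cannot exclude an encoding with $\tO(n)$ clauses. We will see that $3/2$ is the right exponent.

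Our main result (Section~\ref{sec:method}) strengthens the counting bound by a factor that measures how many solutions can be discarded without making the constraint easy to describe.

\begin{theorem}[Informal]\label{thm:i-main}
Consider a random constraint on $n$ variables such that any $2^{-h}$ fraction of its solutions reveals $D$ bits about it. With high probability, all its encodings have at least $\sqrt{hD}/(4\lg(hD))-n$ clauses.
\end{theorem}

The idea is as follows. A wide clause is either satisfied by its first $w$ literals, and can then be shortened, or it is not, and we learn the values of $w$ variables. The second case cannot occur often. This is the branching rule of the satisfiability algorithm of \citet{schuler}. We use it to extract from any small encoding a \emph{narrow} formula that keeps a $2^{-h}$ fraction of the solutions. That formula stores only about $m^2/h$ bits, and we count these formulas instead of the encodings.

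In Section~\ref{sec:sum} we apply the idea to $g^{\wedge b}$, the conjunction of $b$ copies of a function $g$ on disjoint variables.

\begin{theorem}[Informal]\label{thm:i-sum}
If a non-constant function $g$ of $k$ variables needs $s$ clauses in every 3-CNF encoding, then $g^{\wedge b}$ needs $\Omega(\sqrt{bs/k^3})$ clauses in every encoding of any width. Consequently, the term $\sqrt{ab}$ in \eqref{eq:cl} is optimal up to polylogarithmic factors for all $1\le b\le a$.
\end{theorem}

This contrasts with Boolean circuits, where $2^{o(k/\lg k)}$ copies of a typical function cost asymptotically no more than one \citep{uhlig}. Section~\ref{sec:graphs} turns to concrete problems.

\begin{theorem}[Informal]\label{thm:i-tight}
When solutions are written in binary, the minimum number of clauses is:
\begin{itemize}
\item $\tT(\sqrt{ne})$ for Hamiltonian cycles, in the worst case over graphs with $n$ vertices and at most $e$ edges, where $n\lg^5n\le e\le n^2$;
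\item $\tT(n^{3/2})$ for the $k$-colorings of almost every graph, where $3n/\lg n\le k\le n$;
\item $\tT(N\sqrt M)$ in the worst case for scheduling $N$ tasks on $M$ machines with eligibility constraints, where $\lg^5N\le M\le N$ and the timespan is between $2N$ and $N^{O(1)}$.
\end{itemize}
\end{theorem}

The upper bounds here follow from \eqref{eq:cl}; our contribution is the lower bounds. To our knowledge, no superlinear lower bound valid for all encodings was previously known for a problem specified by a graph.

The method does not depend on binary representations. In Section~\ref{sec:is} we use one variable per vertex, as in \citet{sub}.

\begin{theorem}[Informal]\label{thm:i-is}
For $\lg^5n\le r\le n^2/64$, there is an $n$-vertex graph for which the constraint ``the selected vertices span at most $r$ edges'' needs $\Omega(nr^{1/4}/\lg n)$ clauses. Some systems of parity constraints on $n$ variables, and some single linear inequalities, need $\Omega(n^{3/2}/\lg n)$ clauses.
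\end{theorem}

We do not obtain a superlinear bound for unrestricted encodings when $r=0$, and Appendix~\ref{app} shows that the method cannot give one. For $r=0$ we prove instead that encodings which preserve unit propagation need $\Omega(n^2/\lg^2n)$ clauses in the worst case, whatever their width.

\subsection{Notation and preliminaries}

A \emph{clause} is a disjunction of literals on distinct variables, and its \emph{width} is its number of literals. A \emph{formula} $F$ is a conjunction of $|F|$ clauses. We identify a Boolean function with the set $S\subseteq\{0,1\}^n$ of inputs that it accepts. A formula $F(x,y)$, with \emph{input} variables $x$ and \emph{auxiliary} variables $y$, \emph{encodes} $S$ if
\[
S=\{x : F(x,y)\text{ is true for some }y\}.
\]
We write $\enc(S)$ for the least number of clauses in an encoding of $S$, and $\enc_3(S)$ for the least number when clauses have width at most $3$. Fixing input variables, or declaring them auxiliary, does not increase $\enc$. Also, $\enc(S\cap S')\le\enc(S)+\enc(S')$.

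Logarithms are in base $2$, and $\tO$ and $\tT$ hide factors polylogarithmic in the displayed bound. ``Almost every'' means all but a $o(1)$ fraction. Our upper bounds use the following result.

\begin{theorem}[{\citealp[Theorem 2]{kps}}]\label{thm:kps}
Suppose that a function $f$ of $n$ variables can be evaluated by a nondeterministic RAM in time $t\ge n$, using $a$ bits of advice of which at most $b$ are read on each input. Then $\enc(f)=\tO(t+\sqrt{ab})$.
\end{theorem}

We also need a known bound on the number of auxiliary variables \citep[Proposition 30]{kps}. We include its short proof.

\begin{lemma}\label{lem:aux}
Every $S\subseteq\{0,1\}^n$ has an encoding with $\enc(S)$ clauses and at most $n+\enc(S)$ variables.
\end{lemma}
\begin{proof}
Take an encoding with $\enc(S)$ clauses, and suppose that more than $\enc(S)$ auxiliary variables occur in it. Choose an inclusion-minimal nonempty set $Z$ of these variables that touches at most $|Z|$ clauses. By minimality, $Z$ touches exactly $|Z|$ clauses and satisfies Hall's condition. So these clauses can be matched to distinct variables of $Z$ occurring in them. Setting each variable to satisfy its matched clause affects no other clause. The $|Z|$ clauses can therefore be deleted without changing the encoded set, a contradiction.
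\end{proof}

\section{Lower Bounds through Width Reduction}\label{sec:method}

\subsection{Covering a Formula by Narrow Formulas}

Call a formula \emph{$(m,w)$-narrow} if it consists of at most $m$ clauses of width at most $w$, together with any number of unit clauses on distinct variables. The next lemma is the width reduction of \citet{schuler}; see also \citet{cip}.

\begin{lemma}\label{lem:schuler}
Let $F$ have at most $m$ clauses and at most $v$ variables, and let $w\ge1$ be an integer. Then $F$ is equivalent to a disjunction of at most $(m+1)^{\lfloor v/w\rfloor}$ formulas on the same variables, each of them $(m,w)$-narrow.
\end{lemma}
\begin{proof}
We go through the clauses in order while maintaining a partial assignment $\rho$, which is initially empty. Let $C$ be the current clause. If $\rho$ satisfies $C$, move on. Otherwise delete from $C$ the literals falsified by $\rho$. If at most $w$ literals remain, output their disjunction and move on. If more remain, let $C'$ consist of the first $w$ of them, and branch:
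\begin{enumerate}
\item[(a)] output $C'$ and move on; or
\item[(b)] extend $\rho$ so that it falsifies every literal of $C'$, and examine $C$ again.
\end{enumerate}
At the end of a run, add $\rho$ to the output as a set of unit clauses. The result is $(m,w)$-narrow. It implies $F$, because each clause of $F$ contains one of its clauses.

Conversely, let $\sigma$ satisfy $F$, and consider the run that chooses (a) exactly when $\sigma$ satisfies $C'$. Throughout this run $\sigma$ extends $\rho$, so $\sigma$ satisfies the output.

Each choice of (b) assigns $w$ new variables, so a run makes at most $\lfloor v/w\rfloor$ such choices. The run is determined by the list of clauses at which it makes them. Padding this list with blanks gives the stated bound.
\end{proof}

We will use the lemma with
\begin{equation}\label{eq:w}
w=\left\lceil\frac{v\lg(m+1)}{h}\right\rceil\le\frac{2v\lg(m+1)}{h},
\qquad\text{where } m\ge1\text{ and }1\le h\le v.
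\end{equation}
There are then at most $2^h$ narrow formulas. Existential quantification commutes with disjunction, so the set encoded by $F$ is the union of the sets that they encode.

\subsection{The General Lower Bound}

\begin{theorem}[Formal version of Theorem~\ref{thm:i-main}]\label{thm:main}
Let $\bA$ be a random subset of $\{0,1\}^n$, and let $K>0$, $1\le h\le n$ and $D\ge4$. Suppose that
\begin{equation}\label{eq:hyp}
\Pr[P\subseteq\bA]\le2^{-D}\qquad\text{for every fixed }P\subseteq\{0,1\}^n\text{ with }|P|\ge2^{-h}K.
\end{equation}
Then, with probability at least $1-2^{-D/2}$, every $S\subseteq\bA$ with $|S|\ge K$ satisfies
\[
\enc(S)\ge\frac{\sqrt{hD}}{4\lg(hD)}-n.
\]
\end{theorem}
\begin{proof}
Let $s=\lfloor\sqrt{hD}/(4\lg(hD))\rfloor$. If $s<n$ there is nothing to prove, so assume $s\ge n\ge h$. Define $w$ by \eqref{eq:w} with $m=v=s$. Let $\mathcal N$ be the family of all $(s,w)$-narrow formulas on the $n$ input variables and $s-n$ fixed auxiliary variables. This family does not depend on $\bA$.

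There are $3^s$ choices for the unit clauses. Each of the $s$ other clauses has at most $(2s+2)^w$ choices, including being absent. Therefore
\[
\lg|\mathcal N|\le2s+sw\lg(2s+2)\le2sw\lg(2s+2)\le\frac{4s^2\lg^2(2s+2)}{h}\le\frac D4,
\]
where the last step uses $2s+2\le4s\le hD$. By \eqref{eq:hyp} and a union bound, with probability at least $1-2^{-D/2}$ no formula of $\mathcal N$ encodes a subset of $\bA$ of size at least $2^{-h}K$.

Assume this event, and suppose that some $S\subseteq\bA$ has $|S|\ge K$ and $n+\enc(S)\le s$. By Lemma~\ref{lem:aux}, $S$ has an encoding with at most $s$ clauses and at most $s$ variables. After renaming its auxiliary variables, Lemma~\ref{lem:schuler} expresses $S$ as a union of at most $2^h$ sets encoded by formulas of $\mathcal N$. One of these sets has size at least $2^{-h}K$, a contradiction. Hence $n+\enc(S)\ge s+1$ for every such $S$.
\end{proof}

\section{Repeated Constraints}\label{sec:sum}

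For $g\subseteq\{0,1\}^k$, the function $g^{\wedge b}$ accepts $(x^1,\dots,x^b)\in\{0,1\}^{kb}$ when $x^i\in g$ for every $i$. A large set of such tuples must contain many solutions of $g$ in some coordinate. We use this to turn a wide encoding of $g^{\wedge b}$ into a narrow encoding of $g$. The covering step resembles the direct-sum argument for nondeterministic communication of \citet{kkn}.

\begin{theorem}[Formal version of Theorem~\ref{thm:i-sum}]\label{thm:sum}
There is a constant $c>0$ such that, for every non-constant function $g$ of $k$ variables and every $b\ge1$,
\[
\enc(g^{\wedge b})\ge c\,\sqrt{\frac{b\cdot\enc_3(g)}{k^3}}.
\]
\end{theorem}
\begin{proof}
Let $m=\enc(g^{\wedge b})$. Take an encoding $F$ with $m$ clauses and at most $v=m+bk$ variables.

We first show that $m\ge b$. Since $g$ is not constant, some $x\in g$ leaves $g$ when a suitable bit is flipped. Extend $(x,\dots,x)$ to a model of $F$. Flipping that bit in the $i$-th copy falsifies a clause, whose only true literal was on the flipped variable. These $b$ clauses are distinct. Thus $m\ge b$ and $v\le(k+1)m$.

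If $b>2^k$, then $m^2\ge b2^k$, and the theorem follows from the trivial bound $\enc_3(g)=O(k2^k)$. So assume $b\le2^k$. Then $m\le b2^k\le4^k$. Apply Lemma~\ref{lem:schuler} and \eqref{eq:w} with $h=b$. We obtain at most $2^b$ narrow formulas whose encoded sets have union $g^{\wedge b}$. The number of clauses and literal occurrences in each of them is
\[
O(mw+v)=O(k^2m^2/b).
\]

Let $U\subseteq g$ be nonempty. One of the narrow formulas accepts at least $(|U|/2)^b$ tuples of $U^b$. In some coordinate $i$, these tuples take at least $|U|/2$ values. Declare all variables outside the $i$-th copy auxiliary. The resulting formula encodes a subset of $g$ that contains at least half of $U$.

Start with $U=g$, and repeat this step with $U$ equal to the part of $g$ not yet covered. After at most $k+1$ steps, we have formulas $F_1,F_2,\dots$ whose encoded sets have union $g$. Give them the same input variables and disjoint auxiliary variables. Introduce new variables $z_j$, add $\overline{z_j}$ to every clause of $F_j$, and add the clause $\bigvee_jz_j$. This encodes $g$ with $O(k^3m^2/b)$ literal occurrences. Splitting long clauses in the standard way gives $\enc_3(g)=O(k^3m^2/b)$, as required.
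\end{proof}

\begin{corollary}\label{cor:sum}
For almost every function $g$ of $k$ variables, simultaneously for all $1\le b\le2^k$,
\[
\Omega\bigl(\sqrt{b2^k}/k^2\bigr)\le\enc(g^{\wedge b})\le\tO\bigl(\sqrt{b2^k}\bigr).
\]
\end{corollary}
\begin{proof}
Up to renaming auxiliary variables, there are $2^{O(s\lg(s+k))}$ formulas with at most $s$ clauses of width at most $3$. Hence $\enc_3(g)=\Omega(2^k/k)$ for almost every $g$, and Theorem~\ref{thm:sum} gives the lower bound. For the upper bound, which is due to \citet{kps}, use the truth table of $g$ as advice in Theorem~\ref{thm:kps}. The machine reads $b$ of these $a=2^k$ bits and runs in time $bk^{O(1)}$.
\end{proof}

So the term $\sqrt{ab}$ in Theorem~\ref{thm:kps} is necessary up to a factor $O(\lg^2a)$, even for deterministic machines that do little besides reading their advice.

\section{Graph Problems and Scheduling}\label{sec:graphs}

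In this section we prove Theorem~\ref{thm:i-tight}. Vertices, colors and machines are numbered from $0$ and written in binary.

\subsection{Independent Lists}

All three lower bounds come from one situation: each of $b$ variables must take a value from its own random list. We allow additional constraints between the variables, provided that many solutions survive.

\begin{lemma}\label{lem:lists}
Let $1\le b\le n$, and let $d$ be a power of two with $\frac14\lg^5n\le d\le n$. Let $A_1,\dots,A_b$ be independent, uniformly random subsets of $\{0,\dots,d-1\}$. With probability $1-o(1)$ as $n\to\infty$, both of the following hold:
\begin{enumerate}
\item $|A_i|\ge d/3$ for every $i$.
\item Every $S\subseteq A_1\times\dots\times A_b$ with $|S|\ge(d/12)^b$ has $\enc(S)=\Omega(b\sqrt d/\lg n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, the first claim fails with probability at most $b\exp(-d/18)=o(1)$.

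For the second, apply Theorem~\ref{thm:main} to $\bA=\prod_iA_i$, with $K=(d/12)^b$ and $h=b$. Fix a set $P$ of at least $(d/24)^b$ tuples, and let $P_1,\dots,P_b$ be its projections. Since $\prod_i|P_i|\ge|P|$, the AM--GM inequality gives $\sum_i|P_i|\ge bd/24$. Thus
\[
\Pr[P\subseteq\bA]=2^{-\sum_i|P_i|}\le2^{-bd/24},
\]
and we may take $D=bd/24$. We get $\enc(S)\ge\Omega(b\sqrt d/\lg n)-b\lg d$. The last term is negligible because $\sqrt d\ge\frac12\lg^{5/2}n$.
\end{proof}

Each list has an encoding with $O(\sqrt d)$ clauses \citep[Theorem 6]{kps}, so the whole product has one with $O(b\sqrt d)$ clauses. Theorem~\ref{thm:main} is therefore tight here up to its single logarithmic factor.

\subsection{Hamiltonian Cycles and Colorings}

For a graph $G$ on $n$ vertices, $\HC_G$ accepts a sequence of $n$ vertices if it lists a Hamiltonian cycle of $G$ in order.

\begin{theorem}\label{thm:hc}
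Let $n\lg^5n\le e\le n^2$. The maximum of $\enc(\HC_G)$ over graphs with $n$ vertices and at most $e$ edges is $\Omega(\sqrt{ne}/\lg n)$ and $\tO(\sqrt{ne})$.
\end{theorem}
\begin{proof}
The upper bound is Corollary~7 of \citet{kps}. For the lower bound, let $d$ be the power of two with $e/(4n)<d\le e/(2n)$. We build $\lfloor n/(2d)\rfloor$ gadgets, each consisting of:
\begin{itemize}
\item a clique $Q$ on $d$ vertices, identified with $\{0,\dots,d-1\}$;
\item $d/4$ \emph{ordinary} pairs of vertices $(p_i,p_i')$, where both $p_i$ and $p_i'$ are joined to a list $A_i\subseteq Q$;
\item one \emph{special} pair of vertices, both joined to all of $Q$.
\end{itemize}
In total there are $b\ge n/16$ ordinary pairs, and we choose their lists to satisfy Lemma~\ref{lem:lists}. Arrange all pairs in a cyclic order, and join the second vertex of each pair to the first vertex of the next. Each gadget has at most $2d$ vertices, so we can subdivide one of these last edges until there are exactly $n$ vertices. The resulting graph $G$ has maximum degree at most $2d$, and hence at most $nd\le e$ edges. Number the cliques' vertices first, so that the vertices of each clique differ only in their lowest $\lg d$ bits.

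Consider the tours that follow the cyclic order from a fixed starting pair, and that behave as follows in each gadget. They visit one vertex of $Q$ between the two vertices of each ordinary pair, and the other $3d/4$ vertices of $Q$ between those of the special pair. Every vertex outside the cliques has the same position in all these tours. Fix the input variables of those positions. For the position inside each ordinary pair, fix the high bits to those of its clique. Declare the positions inside the special pairs auxiliary.

This turns $\HC_G$ into a set $S\subseteq\prod_iA_i$. Moreover, $S$ contains every tuple of $\prod_iA_i$ whose entries are distinct within each gadget. Hence $|S|\ge(d/3-d/4)^b=(d/12)^b$, and
\[
\enc(\HC_G)\ge\enc(S)=\Omega(b\sqrt d/\lg n)=\Omega(\sqrt{ne}/\lg n).\qedhere
\]
\end{proof}

Next, let $\COL_{G,k}$ accept a list of $n$ colors from $\{0,\dots,k-1\}$ if it is a proper coloring of $G$.

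\begin{theorem}\label{thm:col}
Let $3n/\lg n\le k\le n$. For almost every $n$-vertex graph $G$, the value $\enc(\COL_{G,k})$ is $\Omega(k^{3/2}/\lg n)$ and $\tO(n^{3/2})$. In particular, it is $\tT(n^{3/2})$.
\end{theorem}
\begin{proof}
Almost every graph has independence number at most $2\lg n$ and chromatic number at most $(1+o(1))n/\lg n$ \citep{gm}.

For the upper bound, a machine sorts the vertices by color and rejects if a color is out of range or has more than $2\lg n$ vertices. Otherwise it looks up the $O(n\lg n)$ pairs of equally colored vertices in the adjacency matrix. Theorem~\ref{thm:kps} gives $\tO(n^{3/2})$ clauses.

For the lower bound, let $d$ be the power of two with $k/4<d\le k/2$, and let $b=d/4$. Fix the color of each vertex $j<d$ to be $j$. Restrict the next $b$ vertices to colors below $d$ by fixing their high bits. Fix a proper coloring of all remaining vertices with the colors $d,\dots,k-1$. This is possible because $k-d\ge1.5n/\lg n$.

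Let $A_i$ be the set of vertices $j<d$ that are not adjacent to the $i$-th restricted vertex. In a uniformly random graph, these lists are independent and uniform. The restricted function is a subset of $\prod_iA_i$ that contains all tuples of this product with distinct entries. By the first part of Lemma~\ref{lem:lists} there are at least $(d/12)^b$ such tuples, and the second part gives $\Omega(d^{3/2}/\lg n)$ clauses.
\end{proof}

\subsection{Scheduling with Machine Eligibility}

We take the non-preemptive scheduling problem studied by \citet{sub}, with $N$ tasks, $M$ machines and timespan $T$, and add eligibility constraints. Each task now has a duration, a time window, and a set of machines on which it may run. The input specifies a machine and a starting time for each task. It is accepted if every task runs within its window on an eligible machine, and no two tasks overlap on the same machine.

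\begin{theorem}\label{thm:sched}
Let $\lg^5N\le M\le N$ and $2N\le T\le N^{O(1)}$. The worst-case number of clauses needed to encode the feasible schedules is $\Omega(N\sqrt M/\lg N)$ and $\tO(N\sqrt M)$.
\end{theorem}
\begin{proof}
An instance is described by $NM+O(N\lg T)$ bits. A schedule can be checked in time $\tO(N)$ by sorting it and reading $O(N\lg T)$ of these bits. Theorem~\ref{thm:kps} gives the upper bound.

For the lower bound, let $d$ be the power of two with $M/2<d\le M$. Take lists $A_1,\dots,A_N$ satisfying Lemma~\ref{lem:lists} with $b=n=N$. Give task $i$ duration $1$, window $[2i-1,2i]$, and eligible set $A_i$. After fixing the starting times and the high bits of the machine numbers, the accepted set is exactly $\prod_iA_i$.
\end{proof}

\section{Independent Sets and Linear Constraints}\label{sec:is}

\subsection{Linear Constraints}

To prove Theorem~\ref{thm:i-is}, we verify \eqref{eq:hyp} by linear algebra. We use the following standard observation \citep[cf.][]{odlyzko}.

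\begin{lemma}\label{lem:rank}
Let $\Gamma$ be a finite subset of a field. A vector with independent uniform entries from $\Gamma$ satisfies a fixed linear system of rank $\varrho$ with probability at most $|\Gamma|^{-\varrho}$. In particular, an affine subspace of dimension $\delta$ contains at most $2^\delta$ Boolean vectors.
\end{lemma}
\begin{proof}
The system determines $\varrho$ of the entries from the others.
\end{proof}

\begin{proposition}\label{prop:linear}
Almost every system of $\lfloor n/2\rfloor$ homogeneous linear equations over $\mathbb F_2$ in $n$ variables needs $\Omega(n^{3/2}/\lg n)$ clauses. So does some single linear inequality with integer coefficients in $n$ Boolean variables.
\end{proposition}
\begin{proof}
For the first claim, let $\bA$ be the solution space of a uniformly random system, and take $K=2^{n/2}\le|\bA|$ and $h=n/4$. A fixed set of at least $2^{n/4}$ vectors has rank at least $n/4$. It therefore satisfies all the equations with probability at most $2^{-\lfloor n/2\rfloor n/4}$. Theorem~\ref{thm:main} applies with $D=\Theta(n^2)$.

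For the second, choose $c_1,\dots,c_n$ independently and uniformly from $\{1,\dots,W\}$, where $W=2^{\lfloor n/2\rfloor}$. Let $\bA$ be a largest level set of $\sum_ic_ix_i$ on $\{0,1\}^n$. Then $|\bA|\ge K:=2^{n/2}/(n+1)$. Take $h=n/5$. For large $n$, a fixed set $P$ with $|P|\ge2^{-h}K$ has at least $2^{n/4}$ elements, so its differences span a space of dimension at least $n/4$. If $P\subseteq\bA$, the vector $(c_1,\dots,c_n)$ is orthogonal to that space, which has probability at most $W^{-n/4}$. Thus $\enc(\bA)=\Omega(n^{3/2}/\lg n)$ with high probability. As $\bA$ is the intersection of two inequalities, one of them needs at least $\enc(\bA)/2$ clauses.
\end{proof}

\subsection{Sets that Span Few Edges}

Let $\IS_{G,r}$ have one variable for each vertex of $G$, and accept when the selected vertices span at most $r$ edges. Thus $\IS_{G,0}$ is the independent-set property. Negating the variables of $\IS_{G,r}$ gives the partial vertex covers that miss at most $r$ edges.

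Divide $bd$ coordinates into $b$ blocks of size $d$. Let $\mathcal T\subseteq\{0,1\}^{bd}$ be the set of the $d^b$ vectors with exactly one $1$ in each block.

\begin{lemma}\label{lem:span}
Let $d\ge2$. Every $U\subseteq\mathcal T$ with $|U|\ge2^{-b/2}d^b$ spans a real vector space of dimension at least $bd/5$.
\end{lemma}
\begin{proof}
Let $r_i$ be the largest number of vectors of $U$ that agree on the first $i-1$ blocks and are pairwise different on block $i$. Choosing a vector block by block shows that $|U|\le\prod_ir_i$. By AM--GM, $\sum_ir_i\ge bd/\sqrt2$.

For each $i$, subtract one of these $r_i$ vectors from the others. The $r_i-1$ differences vanish on the earlier blocks and are linearly independent on block $i$. So all the differences together are linearly independent. Their number is $\sum_i(r_i-1)\ge b(d/\sqrt2-1)\ge bd/5$.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $\lg^5n\le r\le n^2/64$ be an integer. Some $n$-vertex graph $G$ has $\enc(\IS_{G,r})=\Omega(nr^{1/4}/\lg n)$.
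\end{theorem}
\begin{proof}
Assume that $n$ is large. Let $b=\lfloor\sqrt r\rfloor$ and $d=\lfloor n/(4b)\rfloor\ge2$, so that $n/8\le bd\le n/4$. Let $B$ be a uniformly random $bd\times bd$ matrix of zeros and ones. On $\mathcal T\times\mathcal T$, the form $x^\top By$ takes values in $\{0,\dots,b^2\}$. Let $j$ be a most frequent value, and set
\[
\bA=\{(x,y)\in\mathcal T\times\mathcal T:x^\top By=j\},\qquad K=\frac{d^{2b}}{b^2+1}\le|\bA|,\qquad h=\frac b4.
\]

Fix $P\subseteq\mathcal T\times\mathcal T$ with $|P|\ge2^{-h}K$. Since $b$ is large, $|P|\ge2\cdot2^{-b/2}d^{2b}$. Call $x$ \emph{popular} if it has at least $2^{-b/2}d^b$ partners $y$ with $(x,y)\in P$. The other vectors $x$ account for at most $2^{-b/2}d^{2b}$ pairs, so at least $2^{-b/2}d^b$ vectors are popular. By Lemma~\ref{lem:span}, we can choose at least $bd/5$ linearly independent popular vectors, and for each of them at least $bd/5$ linearly independent partners. The corresponding matrices $xy^\top$ are linearly independent. Lemma~\ref{lem:rank} and a union bound over $j$ give
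\[
\Pr[P\subseteq\bA]\le(b^2+1)\,2^{-(bd)^2/25}\le2^{-n^2/2000}.
\]
By Theorem~\ref{thm:main}, some $B$ has $\enc(\bA)\ge\Omega(n\sqrt b/\lg n)-n$.

Let $J$ be the all-ones matrix. The set $\bA$ is the intersection of the three constraints
\[
(x,y)\in\mathcal T\times\mathcal T,\qquad x^\top By\le j,\qquad x^\top(J-B)y\le b^2-j.
\]
The first has an encoding with $O(n)$ clauses \citep{sinz}. Since $\sqrt b/\lg n\to\infty$, one of the other two needs $\Omega(n\sqrt b/\lg n)$ clauses. That constraint is $\IS_{H,r'}$ for a bipartite graph $H$ on at most $n/2$ vertices and some $0\le r'\le r$. Obtain $G$ from $H$ by adding a disjoint graph with exactly $r-r'$ edges on the remaining vertices. Fixing the new variables to true turns $\IS_{G,r}$ into $\IS_{H,r'}$.
\end{proof}

\subsection{Independent Sets under Unit Propagation}

\emph{Unit propagation} from a literal builds a sequence that starts with that literal. It repeatedly appends a new literal $\ell$ of some clause, once the negations of all other literals of that clause are in the sequence. We say that an encoding of $\IS_{G,0}$ \emph{preserves propagation} if, for every edge $uv$, unit propagation from $x_u$ derives $\overline{x_v}$. Both the direct encoding and the biclique encoding of \citet{sub} have this property.

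The following argument adapts the lower bounds for Boolean sums of \citet{mehlhorn} and \citet{pippenger} to wide clauses, which can propagate any of their literals.

\begin{proposition}\label{prop:pc}
Let $G$ be a bipartite graph on $n$ vertices that contains no $K_{t,t}$. Every encoding $F$ of $\IS_{G,0}$ that preserves propagation has $|F|\ge(|E(G)|-tn)/(2t^2)$.
\end{proposition}
\begin{proof}
Let $L$ and $R$ be the two sides. For each $u\in L$, fix a maximal propagation sequence from $x_u$. It has no complementary literals, because $\{u\}$ is independent. Hence each clause contributes at most one literal to it. For a literal $\ell$, let $V_\ell$ be the set of $u\in L$ whose sequence contains $\ell$. Call $\ell$ \emph{large} if $|V_\ell|\ge t$, and \emph{small} otherwise.

For each $v\in R$, fix a model $\sigma_v$ of $F$ that selects the independent set $\{v\}\cup(L\setminus N(v))$. If $\sigma_v$ falsifies $\ell$, then $V_\ell\subseteq N(v)$. A large literal is therefore falsified by fewer than $t$ of these models.

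Discard the edges $uv$, with $u\in L$ and $v\in R$, for which $v$ has degree less than $t$ or $x_u$ is large. As $\sigma_v$ falsifies $x_u$ for every edge $uv$, at most $tn$ edges are discarded. For a remaining edge $uv$, the sequence of $u$ contains $\overline{x_v}$, which is large and false under $\sigma_v$. Let $\ell$ be the first literal of the sequence with these two properties. Then $\ell\ne x_u$, and we charge $uv$ to the clause $C$ that produced $\ell$. The model $\sigma_v$ satisfies some other literal $\ell'$ of $C$. Its negation $\overline{\ell'}$ occurs earlier in the sequence and is false under $\sigma_v$, so it is small.

Now fix a charged clause $C$. Mark two of its literals whose negations are small, or the only such literal if there is just one. Whenever $uv$ is charged to $C$, some marked literal $\ell''$ differs from the literal produced, and so $u\in V_{\overline{\ell''}}$. This leaves fewer than $2t$ choices for $u$. Given $u$, the large literal produced by $C$ is determined, which leaves fewer than $t$ choices for $v$. Each clause is thus charged at most $2t^2$ times.
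\end{proof}

A random balanced bipartite graph has, with high probability, $\Omega(n^2)$ edges and no $K_{t,t}$ for $t=\lceil2\lg n\rceil$. It therefore needs $\Omega(n^2/\lg^2n)$ clauses if propagation is to be preserved. Among such encodings, of any width, the biclique encoding is optimal in the worst case up to a factor $O(\lg n)$.

\section{Discussion and Future Work}

Theorem~\ref{thm:main} describes a limit on the savings that wide clauses provide. They can store a table in a number of clauses proportional to the square root of its size, but making $b$ independent uses of a typical table multiplies this cost by about $\sqrt b$. In its overall shape, our argument resembles the richness method for data structures \citep{mnsw}, which also isolates a large set of queries that can be answered from little information. An encoding has no probe sequence on which to condition, and the branches of Schuler's procedure take that role.

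Our hard instances are not explicit. This is to be expected, since a superlinear lower bound on $\enc$ for an explicit function would give one for Boolean circuits. The bounds also concern encodings of the full solution set in the stated variables. They do not apply to reductions that preserve only satisfiability.

The main open problem is still the independent-set property without assumptions on propagation. By Appendix~\ref{app}, a superlinear bound would have to distinguish wide disjunctions from wide conjunctions, which our method does not do. We also do not know whether the bounds of Proposition~\ref{prop:linear} and Theorem~\ref{thm:sparse} are tight. By Theorem~\ref{thm:kps}, a bound of $n^{3/2+\varepsilon}$ for parity systems would exclude all nondeterministic data structures that test membership in a linear code in time $\tO(n)$ and space $\tO(n^2)$. Finally, Corollary~\ref{cor:sum} leaves polynomial factors in $k$ undetermined. In particular, it does not say whether a slowly growing number of copies can be encoded for the price of $O(1)$ copies.

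\appendix

\section{Circuits of Unbounded Fan-in}\label{app}

\begin{proposition}\label{prop:circuits}
Theorem~\ref{thm:main} remains true if $\enc(S)$ is replaced by the least number of gates in a circuit for $S$, where the circuit has AND and OR gates of unbounded fan-in, free negations, and arbitrary depth.
\end{proposition}
\begin{proof}
Let $s$ and $w$ be as in the proof of Theorem~\ref{thm:main}. Consider a circuit with at most $s$ inputs and gates in total, and regard each gate as a variable. By De Morgan's laws, we may assume that each gate is an OR of literals on distinct earlier variables, and that the output is a literal.

Process the gates as we processed the clauses in Lemma~\ref{lem:schuler}, maintaining a partial assignment $\rho$. If $\rho$ satisfies a literal entering the current gate, keep only that literal. Otherwise delete the falsified literals, and keep the rest if there are at most $w$ of them. If there are more, branch: either keep the first $w$ and require the gate to be true, or extend $\rho$ to falsify those $w$ literals and examine the gate again. At the end, require all the values in $\rho$, and require the output to be true. Discard runs with contradictory requirements.

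As before, there are at most $(s+1)^{\lfloor s/w\rfloor}\le2^h$ runs. Each gives a circuit of fan-in at most $w$ with required values for some variables, and there are at most $3^s(2s+2)^{sw}$ such objects. If an input meets the requirements in the reduced circuit, induction on the gates shows that every gate has its original value, so the input lies in $S$. Conversely, each input in $S$ meets the requirements of the run that follows its gate values. Thus $S$ is a union of at most $2^h$ sets from a fixed family of size at most $2^{D/4}$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

For every graph $G$, the expression
\[
\IS_{G,0}(x)=\bigwedge_{v}\Bigl(\overline{x_v}\vee\bigwedge_{u\in N(v)}\overline{x_u}\Bigr)
\]
is such a circuit with $2n+1$ gates. Hence no distribution on graphs makes Theorem~\ref{thm:main} yield a superlinear lower bound for the independent-set property.

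\end{document}
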